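\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\encode}{\mathsf{Encode}}
\newcommand{\decode}{\mathsf{Decode}}
\newcommand{\build}{\mathsf{Build}}
\newcommand{\store}{\mathsf{Store}}
\newcommand{\row}{\mathsf{Row}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\title{Differentially Private Set Representations by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Patel, Persiano, Seo and Yeo that sets of size $k$ have
$(\epsilon,\delta)$-differentially private representations with error probability
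$1/(e^\epsilon+1)$, size $1.05k\epsilon\log(e)$ bits, encoding time
$O(k\log(1/\delta))$ and decoding time $O(\log(1/\delta))$. We give a short,
self-contained proof. Privacy holds because adding an equation to a linear system
conditions its random solution. Solvability and running time both follow from one
union bound over intervals, which replaces a queueing analysis of random band
matrices. The original construction needs $e^\epsilon+1$ to be a prime power, and a
further step extends our proof to every $\epsilon>0$. Our space bound has an additive
$O(\log(1/\delta))$ term. It is absorbed by the factor $1.05$ for large $k$, and we
show that it is necessary over large universes.
\end{abstract}

\section{Introduction}

Suppose that a user holds a set $S$ of at most $k$ elements of a large universe $U$,
such as the web pages she has visited. She wants to publish a short, differentially
private (DP) encoding from which anyone can guess whether a given element lies in $S$.
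Randomized response~\cite{warner} on the indicator vector of $S$ makes each guess wrong
with probability $\alpha=1/(e^\epsilon+1)$. This is optimal up to a factor
$1-\delta$~\cite{ppsy}, but the encoding has $|U|$ bits.

Patel, Persiano, Seo and Yeo~\cite{ppsy} reach the same error in space independent of
$|U|$. They subsample $S$, hash each remaining element to a linear equation, and
publish a random solution. Their privacy proof tracks the free variables of two
neighboring systems. The hard part is to show that a nearly square system with short
rows is solvable, and quickly. For this they cite the theory of random band
matrices~\cite{dw,okvs}. In~\cite{dw}, Gaussian elimination is coupled with a variant
of Robin Hood hashing, which is Poissonized, dominated by a Markov chain and finally
bounded with results on M/D/1 queues.

We keep the design of~\cite{ppsy} and replace the analysis. The required fact about
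band matrices is proved in two paragraphs by counting linear dependencies. We apply it
to one row at a time, because privacy concerns only the row of the element in which
two inputs differ. The whole system never needs to have full rank.

\subsection{Our results}

We prove the main theorem of~\cite{ppsy} (Theorem~1.1 there) in the following form.
Constants in asymptotic notation may depend on $\epsilon$ and $\beta$, but not on $k$,
$\delta$ or $U$.

\begin{theorem}[Approximate-DP]\label{thm:main}
Fix $\epsilon,\beta>0$. For all $k\ge1$ and $0<\delta\le1/2$, sets of size at most $k$
have an $(\epsilon,\delta)$-DP representation with error probability
$\alpha=1/(e^\epsilon+1)$. Except with probability $\delta$, it consists of three hash
functions and at most
\[
(1+\beta)\,k\epsilon\log(e)+O(\log(1/\delta))
\]
bits. Encoding takes expected time $O(k\log(1/\delta))$ and decoding takes expected
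time $O(\log(1/\delta))$. If $e^\epsilon+1$ is a prime power, the decoding bound holds
in the worst case.
\end{theorem}

With $\beta=0.04$, the size is at most $1.05k\epsilon\log(e)$ bits once $k$ exceeds a
constant times $\log(1/\delta)$. In the exceptional event the encoder publishes $S$,
as it does in~\cite{ppsy}.

The proof in~\cite{ppsy} uses a field with exactly $e^\epsilon+1$ elements. It yields
$(1+\beta)k\log(e^\epsilon+1)$ bits and time $O(\log(1/\delta)+\log k)$ per element
(Theorem~3.4 there). Our replacement for that proof, including the results it cites,
is Sections~\ref{sec:frame} and~\ref{sec:band} with
Appendices~\ref{app:correct}--\ref{app:band}. It attains the smaller size above and
avoids the $\log k$. Section~\ref{sec:all} and Appendix~\ref{app:all} are needed only
for the values of $\epsilon$ that the original proof does not cover.

\medskip\noindent{\bf Lower bounds.}
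The statement in~\cite{ppsy} has no additive term and no restriction on $k$. One of
the two is needed.

\begin{theorem}[Additive term]\label{thm:lb}
Let $k\ge2$, $n=|U|$ and $0\le\delta\le1/2$. Consider an $(\epsilon,\delta)$-DP
representation with error probability $1/(e^\epsilon+1)$. Suppose it consists of hash
functions drawn independently of the input and a string that has at most $s$ bits
except with probability $\delta$. Then $s\ge\log\min\{n,1/\delta\}-O(1)$.
\end{theorem}

\subsection{Related work}

\noindent{\bf Private filters and linear systems.}
Subsampling, publishing a uniformly random solution and falling back to $S$ are all
taken from~\cite{ppsy}. Non-private filters from linear systems appear
in~\cite{dp,porat}. Band matrices and their solver are due to Dietzfelbinger and
Walzer~\cite{dw}, and Bienstock {\em et al.}~\cite{okvs} extended the analysis to very
small failure probabilities. Ribbon filters~\cite{burr,ribbon} shorten the band by
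moving troublesome keys to a second structure. Discarding dependent equations, as we
do, is a crude form of that idea. Our band lemma combines the usual first-moment count
of dependencies with the interval argument familiar from linear probing.

\medskip\noindent{\bf Compressed randomized response.}
Feldman and Talwar~\cite{ft} encode a single element by biasing a pairwise independent
function at that element. Hillebrand {\em et al.}~\cite{hss} split a sparse vector
into small random chunks and publish one index into shared randomness per chunk. Their
bound on the privacy parameter is more than twice the original one. Bang and
Lee~\cite{bl} study exact simulation of randomized response with no loss in local
privacy. Our lower bound is an approximate version of the Gram matrix argument for
Rao's bound~\cite{rao}, which they also use, along with the rigidity of tight
likelihood ratios.

\medskip\noindent{\bf Other techniques.}
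Section~\ref{sec:all} combines four known devices: exhaustive seed search in small
buckets~\cite{chd}, storing the $j$-th bit of a value under the key $(u,j)$
(see~\cite{burr}), comparing binary expansions lazily~\cite{ky}, and splitting a
uniform component off a density, as in Doeblin's condition and the privacy
blanket~\cite{blanket}.

\section{Preliminaries}

\noindent{\bf Notation.}
We write $\log$ for the binary logarithm, $[m]=\{1,\dots,m\}$ and
$\alpha=1/(e^\epsilon+1)$. The distance between two distributions is the largest
difference in the probability of an event. Fix $\lambda\in(1,2]$ with
$\lambda^5\le1+\beta$, and put $\theta=e^{1-1/\lambda}/\lambda<1$. If $N$ is a sum of
independent indicators with $\E[N]\le\ell/\lambda$, then
\begin{equation}\label{eq:mgf}
\E[\lambda^{N-\ell}]\le e^{(\lambda-1)\E[N]}\lambda^{-\ell}\le\theta^\ell .
\end{equation}

\noindent{\bf Differentially private set representations.}
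The definitions are those of~\cite{ppsy}. A randomized algorithm $\encode$ maps a set
$S$ of size at most $k$ to an encoding $\hat S$, and a deterministic algorithm
$\decode$ maps $(\hat S,u)$ to a bit.

\begin{definition}
The representation is \emph{$(\epsilon,\delta)$-DP} if
$\Pr[\encode(S)\in E]\le e^\epsilon\Pr[\encode(S')\in E]+\delta$ for every event $E$
and all inputs with $|S\triangle S'|=1$. It has \emph{error probability $\alpha$} if,
for every input $S$ and finite $Q\subseteq U$, the answers on $Q$ are all wrong with
probability at most $\alpha^{|Q|}$.
\end{definition}

As in~\cite{ppsy}, hash functions are fully random. They are published with the
encoding but are not counted in its size. We charge unit time for a field operation,
for hashing to an index or a field element, for a biased coin and for a binary digit of
$\alpha$.

\section{Differentially private sets}

We first reduce Theorem~\ref{thm:main} to building a filter in which inserting an
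element acts like conditioning on its acceptance. We then give two such filters.

\subsection{Framework from conditioning}\label{sec:frame}

A \emph{filter} is a randomized algorithm $\build$ whose output on a finite set
$R\subseteq U$ accepts or rejects each element of $U$. The output includes any hash
functions. It may occasionally reject members of $R$.

\begin{definition}
$\build$ is a \emph{$(K,\tau)$-filter} if the following hold for every $R$.
\begin{enumerate}
\item[(F1)] Each element outside $R$ is accepted with probability $\alpha$,
independently of all other answers.
\item[(F2)] The distribution of the set of rejected members of $R$ is invariant under
permutations of $R$.
\item[(F3)] If $|R|<K$ and $u\notin R$, then for every event $E$,
\[
\Pr[\build(R\cup\{u\})\in E]\le
\alpha^{-1}\Pr[\build(R)\text{ is in }E\text{ and accepts }u]+\tau .
\]
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:encode} uses a $(K,\gamma^2)$-filter, where
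\[
\gamma=\min\Big\{\frac{\alpha\delta}{6},\frac{(\lambda-1)(1-e^{-\epsilon})}{2}\Big\},
\qquad p=e^{-\epsilon}-2\gamma,\qquad
K=\Big\lceil\max\Big\{\lambda(1-p)k,\frac{\log\gamma}{\log\theta}\Big\}\Big\rceil .
\]
The decoder reports whether the filter accepts $u$. If the encoder returned $S$ itself,
which we store in a static dictionary, the decoder answers exactly.

\begin{algorithm}[H]
\caption{$\encode(S)$}\label{alg:encode}
\begin{algorithmic}[1]
\State Form $R$ by deleting each element of $S$ independently with probability $p$.
\State If $|R|>K$, return $S$. Otherwise let $\hat S\gets\build(R)$.
\State If $\hat S$ rejects more than $\gamma|R|$ members of $R$, return $S$.
Otherwise return $\hat S$.
\end{algorithmic}
\end{algorithm}

The next two theorems are proved in Appendices~\ref{app:correct}
and~\ref{app:privacy}.

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:encode} has error probability $\alpha$, and it returns $S$ with
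probability at most $2\gamma$.
\end{theorem}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:encode} is $(\epsilon,\delta)$-DP.
\end{theorem}

Sections~\ref{sec:band} and~\ref{sec:all} supply the filter.

\begin{theorem}\label{thm:filter}
For $K\ge1$ and $0<\tau\le1/2$, there is a $(K,\tau)$-filter with three hash functions
and at most $\lambda^3K\log(1/\alpha)+O(w)$ bits, where $w=O(\log(1/\tau))$. For
$|R|\le K$, $\build$ takes expected time $O(K+(|R|+1)w)$ and a query takes expected
time $O(w)$. If $1/\alpha$ is a prime power, the query bound holds in the worst case.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau=\gamma^2$. Then $w=O(\log(1/\delta))$ and
$K\le\lambda^2(1-e^{-\epsilon})k+O(\log(1/\delta))$, which gives the running times. The
size follows from $\lambda^5\le1+\beta$ and
\[
(1-e^{-\epsilon})\ln(1/\alpha)\le(1-e^{-\epsilon})(\epsilon+e^{-\epsilon})
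=\epsilon-e^{-\epsilon}(e^{-\epsilon}-1+\epsilon)\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Filters from band matrices}\label{sec:band}

Let $\F$ be a field of size $q$. A \emph{table} of capacity $K$ and width $w$ consists
of three hash functions and a vector $\bx\in\F^{m+w-1}$, where
$m=\lceil\lambda K\rceil$. Each key $\kappa$ has a \emph{band} of $w$ consecutive
columns that starts at $h_1(\kappa)\in[m]$. The vector $\row(\kappa)$ equals
$h_2(\kappa)\in\F^w$ on the band and zero elsewhere. With $h(\kappa)\in\F$, the value of
the table at $\kappa$ is
\[
T(\kappa)=\row(\kappa)\cdot\bx+h(\kappa).
\]
A \emph{list} is a set of equations $T(\kappa)=a_\kappa$ with distinct keys.

\begin{algorithm}[H]
\caption{$\store(A)$ for a list $A$}
\begin{algorithmic}[1]
\State Draw $h_1,h_2,h$. If $|A|>K$, replace $A$ by the empty list.
\State Sort the equations by $h_1$, breaking ties at random.
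\State Discard every equation whose row is in the span of the earlier rows.
\State Return $h_1,h_2,h$ and a uniformly random solution $\bx$ of the remaining
equations.
\end{algorithmic}
\end{algorithm}

The following lemma is all that we need to know about band matrices. It and its
consequences are proved in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
Fix at most $K$ keys, one key $\kappa$ among them, and $d\in[w]$. With probability at
most $\theta^d/(1-\theta)$, some linear combination of the other rows equals
$\row(\kappa)$ on all columns up to $h_1(\kappa)+d-1$.
\end{lemma}

\begin{lemma}\label{lem:table}
Let $A$ and $B$ be lists with no key in common.
\begin{enumerate}
\item[(a)] Under $\store(A)$, the values at keys outside $A$ are uniform, and they are
independent of each other and of the values at keys in $A$.
\item[(b)] If $|A|+|B|\le K$, then $\store(A\cup B)$ is within distance
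$|B|\theta^w/(1-\theta)$ of $\store(A)$ conditioned on satisfying $B$. The conditioning
event has probability $q^{-|B|}$.
\item[(c)] $\store(A)$ takes expected time $O(K+(|A|+1)w)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filter} when $q=1/\alpha$ is a prime power]
Let $\build(R)$ store the equations $T(u)=0$ for $u\in R$, and accept $u$ when
$T(u)=0$. Choose the least $w$ with $\theta^w/(1-\theta)\le\tau$. Part~(a) gives (F1),
and part~(b) with $|B|=1$ gives (F3). Property (F2) holds because $\store$ treats keys
symmetrically. Part~(c) bounds the time of $\build$, and a query reads $w$ entries of
$\bx$. Packing $\lceil1/(\lambda-1)\rceil$ entries into each block of bits costs at most
$\lambda\log q$ bits per entry, so the size is at most $\lambda^2K\log q+O(w)$.
\end{proof}

\subsection{Filters for every privacy parameter}\label{sec:all}

For general $\alpha$, we read a real number $V(u)=\sum_{j\ge1}2^{-j}T(u,j)$ from a table
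over $\F_2$. Forcing $V(u)<\alpha$ digit by digit can waste a constant number of bits
per element. Instead, we hash the elements into small cells and give each cell a seed
that shifts the numbers of all its members below $\alpha$. The number of suitable seeds
fluctuates, which would spoil (F3). A few cells store digits in the table to cancel
this effect.

Let $c$ be a sufficiently large integer, depending only on $\alpha$ and $\lambda$. There
are $G=\lceil\lambda K/c\rceil$ cells, and each has a seed of
$b=\lceil\lambda c\log(1/\alpha)\rceil$ bits. The table has capacity
$K'=500G+\lceil c^2\ln(4/(\alpha\tau))\rceil$. Hashing gives each $u$ a cell
$g(u)\in[G]$ and, for each possible seed $\sigma$, a uniformly random multiple
$H(u,\sigma)$ of $2^{-c}$ in $[0,1)$. We count $g$ and $H$ as independent parts of the
third hash function. Say that $u$ \emph{passes} at $(v,\sigma)$ if
\[
(v+H(u,\sigma))\bmod1<\alpha .
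\]
The filter accepts $u$ if it passes at $V(u)$ and the seed of its cell. The
\emph{prefix} of $v\in[0,1)$ is its binary expansion up to and including the first
position after $c$ at which it differs from that of $\alpha$. We ignore the null set
where this is undefined or ambiguous. For every seed, the prefix determines whether $u$
passes.

Let $C$ be the set of members of $R$ in some cell. A seed $\sigma$ \emph{fits}
$\bv\in[0,1)^C$ if every $u\in C$ passes at $(v_u,\sigma)$. Choosing a uniform seed, and
then a uniform point that it fits, gives $\bv$ the density
\[
f_C(\bv)=\alpha^{-|C|}\Pr_\sigma[\sigma\text{ fits }\bv].
\]
Put $\mu_C=\min f_C$ if $|C|\le c$, and $\mu_C=0$ otherwise. Appendix~\ref{app:all}
shows that the following algorithm satisfies Theorem~\ref{thm:filter}.

\begin{algorithm}[H]
\caption{$\build(R)$ for general $\alpha$}\label{alg:all}
\begin{algorithmic}[1]
\State For each cell, with members $C$, draw $\bv$ from $f_C$. With probability
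$\mu_C/f_C(\bv)$, list nothing. Otherwise list the equations saying that $V(u)$ begins
with the prefix of $v_u$, for all $u\in C$.
\State Run $\store$ on the union of the lists.
\State Give each cell a uniformly random seed among those that fit $(V(u))_{u\in C}$, or
the zero seed if none fits. Return the table and the seeds.
\end{algorithmic}
\end{algorithm}

\section{Lower bounds}

At error probability exactly $\alpha$, the privacy constraint has almost no slack. This
makes the answers on the empty set almost pairwise independent, even when the hash
functions are known. Pairwise independence needs a large sample space, and
Theorem~\ref{thm:lb} follows. The details are in Appendix~\ref{app:lb}.

\medskip\noindent{\bf Pure differential privacy.}
For $\delta=0$, the bound is $\log n-O(1)$ bits. So the pure-DP statement
in~\cite{ppsy} (Theorem~1.2 there), whose size does not depend on $n$, cannot hold for
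all universes. Its proof assumes $U=\F$, with $|\F|=1/\alpha$. Our framework covers that
setting too. Any $k$ Vandermonde rows $(1,u,\dots,u^{k-1})$ are independent, so using
them in $\store$ gives a $(k,0)$-filter of $k$ field elements.
Appendices~\ref{app:correct} and~\ref{app:privacy} then apply with $K=k$ and $\gamma=0$.

\section{Conclusions}

Subsampling turns any filter in which insertion acts as conditioning into a private set
representation with optimal error. For band matrices, one union bound gives both this
property and the running time.

\medskip\noindent{\bf Limitations.}
Like~\cite{ppsy}, we assume fully random hash functions. We treat $\epsilon$ as fixed.
For prime powers, its effect on the time is mild: there are
$O(\epsilon+\log(1/\delta))$ field operations per element, with a constant that depends
only on $\beta$. For other values of $\epsilon$, the decoding time is bounded only in
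expectation, and the constants are far too large for practical use.

\appendix

\section{Proof of correctness}\label{app:correct}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By~\eqref{eq:mgf}, $\Pr[|R|\ge K]\le\theta^K\le\gamma$. Fix $R$ with $|R|\le K$. For
$u\in R$, apply (F3) to $R\setminus\{u\}$ and the event that $u$ is rejected. This event
has probability at most $\gamma^2$. By Markov's inequality, line~3 returns $S$ with
probability at most $\gamma$.

Wrong answers occur only if $S$ is not returned, so only if at most $\gamma|R|$ members
of $R$ are rejected. Given their number, (F2) makes them a uniformly random subset of
$R$, which contains $Q\cap R$ with probability at most $\gamma^{|Q\cap R|}$. By (F1), the
other answers are wrong independently, with probability $1-\alpha$ on $S\setminus R$ and
$\alpha$ outside $S$. Averaging over $R$, all answers on $Q$ are wrong with probability
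at most
\[
\big(p(1-\alpha)+(1-p)\gamma\big)^{|Q\cap S|}\,\alpha^{|Q\setminus S|}\le\alpha^{|Q|},
\]
because $p(1-\alpha)=\alpha-2\gamma(1-\alpha)\le\alpha-\gamma$.
\end{proof}

\section{Proof of privacy}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $u\notin S$ and let $R$ be the random sample of $S$. Write $P$ and $P^+$ for the
distributions of $\build(R)$ and $\build(R\cup\{u\})$. By (F3) and
$\Pr[|R|\ge K]\le\gamma$, every event satisfies $P^+(E)\le P(E)/\alpha+2\gamma$. Put
$P'=e^{-\epsilon}P+(1-e^{-\epsilon})P^+$. Since
$e^{-\epsilon}+(1-e^{-\epsilon})/\alpha=e^\epsilon$,
\[
e^{-\epsilon}P(E)\le P'(E)\le e^\epsilon P(E)+2\gamma .
\]
By Theorem~\ref{thm:correct}, $\encode(S)$ is within distance $2\gamma$ of $P$. Likewise
$\encode(S\cup\{u\})$ is within $2\gamma$ of $pP+(1-p)P^+$, and so within $4\gamma$ of
$P'$. Both privacy inequalities therefore hold with additive error at most
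$6\gamma(e^\epsilon+1)\le\delta$.
\end{proof}

\section{Proofs for band matrices}\label{app:band}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Fix $h_1(\kappa)$ and put $t=h_1(\kappa)+d-1$. Suppose that a combination of the rows,
with coefficient $1$ on $\kappa$, vanishes on $[t]$. Call a band \emph{used} if its
coefficient is nonzero. Let $I$ be the longest interval ending at $t$ that is covered by
used bands. The band of $\kappa$ shows that $|I|\ge d$. By maximality, every used band
that meets $I$ starts in $I$. Dropping the other rows leaves a combination of rows that
start in $I$, with coefficient $1$ on $\kappa$, whose used bands cover $I$ and which
vanishes on $I$.

Now fix an interval $I$ of length $\ell\ge d$ ending at $t$. Condition on all starting
positions, and let $N$ be the number of other keys that start in $I$. There are at most
$q^N$ coefficient vectors as above. Each gives a uniformly random vector on $I$, since
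every column of $I$ lies in a used band. So one of them vanishes on $I$ with probability
at most $\min\{1,q^{N-\ell}\}\le\lambda^{N-\ell}$. As
$\E[N]\le K\ell/m\le\ell/\lambda$, this has expectation at most $\theta^\ell$
by~\eqref{eq:mgf}. Summing over $\ell\ge d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
(a) The choice of $\bx$ does not depend on the values of $h$ at keys outside $A$.

(b) Apply Lemma~\ref{lem:band} with $d=w$ to each key of $B$. Except with probability
$\zeta=|B|\theta^w/(1-\theta)$, no linear dependency among the rows of $A\cup B$ involves
a row of $B$. Fix such hash functions and a common order for ties. The two runs discard
the same equations. The solutions for $A\cup B$ are then the solutions for $A$ that
satisfy $B$, and they form exactly a $q^{-|B|}$ fraction. Hence, for every event $E$,
\[
\Pr[\store(A\cup B)\in E]\le
q^{|B|}\Pr[\store(A)\text{ is in }E\text{ and satisfies }B]+\zeta .
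\]
By (a), the first term on the right is the conditional probability of $E$.

(c) Shuffle the equations and apply counting sort. Process the rows in order, keeping
reduced rows with distinct leading columns. While the current row has the same leading
column as a kept row, subtract a multiple of that row to clear the column. Discard the
row if it becomes zero, and keep it otherwise. Earlier bands end no later than the
current one, so by induction each row stays inside its band. A subtraction thus costs
$O(w)$, and a row undergoes at most $w$ of them. After $d$ subtractions the first $d$
columns of its band are zero, which implies the event of Lemma~\ref{lem:band}. The
expected number of subtractions per row is therefore at most
$\sum_d\theta^d/(1-\theta)=O(1)$. Back substitution with uniformly random free variables
takes time $O(m+w+|A|w)$.
\end{proof}

\section{Proofs for every privacy parameter}\label{app:all}

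We analyze Algorithm~\ref{alg:all}. Draw $\bv$ from $f_C$ by first choosing a seed. Given
that seed and $H$, the coordinates $v_u$ are independent, and each is uniform on a set
of measure $\alpha\ge2^{-c}$. Their prefix lengths $L_u$ are then independent, with
\begin{equation}\label{eq:prefix}
\Pr[L_u>2c+j]\le2^{-c-j}/\alpha\le2^{-j}\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:few}
If $|R|\le K$, more than $K'$ equations are listed with probability at most
$\alpha\tau/4$.
\end{lemma}

\begin{proof}
Fix $g$. Consider a cell with $r$ members, and let $X$ be the length of its list.

Suppose first that $r\le c$, and put $\eta=c^{-4}$. Fix the first $c$ digits of every
$v_u$. Over the choice of $H$, each seed independently fits all such $\bv$ with
probability at least $(\alpha-2^{-c})^r\ge(1-\eta/2)\alpha^r$. We have
$2^b\alpha^r\ge2^{(\lambda-1)c}$. By the Chernoff bound, fewer than
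$(1-\eta)2^b\alpha^r$ seeds do so with probability at most
$\exp(-\eta^22^{(\lambda-1)c}/16)$. There are at most $2^{c^2}$ choices of digits, so
$\Pr[\mu_C<1-\eta]\le\eta$ for large $c$. Hence $\Pr[X>0]=\E[1-\mu_C]\le2c^{-4}$.

For every $r$, \eqref{eq:prefix} gives $\E[e^{2X/c^2}]\le e^{5r/c}$ when $c$ is large.
Using the Cauchy--Schwarz inequality if $r\le c$, and $e^{5/c}\le\lambda$ if $r>c$, we
obtain
\[
\E[e^{X/c^2}]\le1+2e^5c^{-2}+e^5\lambda^{r-c}.
\]
Given $g$, the cells are independent. Multiply these bounds, expand the product and
average over $g$. Any $j$ cells have at most $jc/\lambda$ members in expectation, so
by~\eqref{eq:mgf} the product of their factors $\lambda^{r-c}$ has mean at most
$\theta^{cj}$. The total length $Y$ of the lists therefore satisfies
\[
\E[e^{Y/c^2}]\le(1+2e^5c^{-2}+e^5\theta^c)^G\le e^{500G/c^2}.
\]
Markov's inequality finishes the proof.
\end{proof}

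\begin{proof}[Proof of Theorem~\ref{thm:filter} for general $\alpha$]
By Lemma~\ref{lem:table}(a), the numbers $V(u)$ with $u\notin R$ are uniform. They are
independent of each other and of $g$, $H$, the seeds and the answers on $R$. This gives
(F1). Property (F2) again holds by symmetry.

\medskip\noindent{\bf Conditioning.}
Let $|R|<K$ and $u\notin R$, and fix $g$ and $H$. We treat the runs on $R$ and on
$R\cup\{u\}$ together. In either run, let $C$ be the set of members in cell $g(u)$, let
$B$ be that cell's list, and let $A$ be the union of the other lists. Then $A$ is
independent of $B$ and has the same distribution in both runs. Define a common reference
distribution $P_0$ as follows: run $\store(A)$, give cell $g(u)$ a uniform seed, and
choose the other seeds by line~3.

The list $B$ is empty with probability $\mu_C$. Since $f_C$ depends only on prefixes, $B$
consists of the prefixes of a given $\bv$ with probability $2^{-|B|}(f_C(\bv)-\mu_C)$.
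Hence
\[
\E_B\big[2^{|B|}\one_{\text{the table satisfies }B}\big]=f_C\big((V(s))_{s\in C}\big).
\]
By Lemma~\ref{lem:table}(b), the table in line~2 is therefore close to $\store(A)$
reweighted by $f_C$. Averaged over $g$ and $H$, the distance is at most
\[
\Pr[|A|+|B|>K']+\E[|B|]\,\theta^w/(1-\theta)\le\alpha\tau/2
\]
for a suitable $w=\Theta(\log(1/\tau))$. Here we used Lemma~\ref{lem:few} and the bound
$\E[|B|]\le(c+1)(2c+2)$, which follows from~\eqref{eq:prefix}.

Line~3 picks each fitting seed with probability $2^{-b}\alpha^{-|C|}/f_C$, so the weight
$f_C$ cancels. The whole output is thus within distance $\alpha\tau/2$ of the
distribution whose density relative to $P_0$ is
\[
\prod_{s\in C}\alpha^{-1}\one_{s\text{ is accepted}} .
\]
The densities for the two runs differ exactly by the factor
$\alpha^{-1}\one_{u\text{ is accepted}}$. This proves (F3) with additive error
$(1+1/\alpha)\alpha\tau/2\le\tau$.

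\medskip\noindent{\bf Space and time.}
The seeds and the table take $G(b+500\lambda)+O(w)$ bits, which is at most
$\lambda^3K\log(1/\alpha)+O(w)$ for large $c$. Only the prefix of each $v_u$ is needed.
We sample it in expected time $O(1)$ by drawing prefixes of uniform numbers until one
passes. Whether $u$ passes depends only on the seed, the first $c$ digits of the prefix
and its last digit. So exhaustive search evaluates $f_C$ in time $O(|C|+1)$ and finds
$\mu_C$ in time $O(1)$. By~\eqref{eq:prefix}, each element contributes $O(1)$ equations in
expectation, and Lemma~\ref{lem:table}(c) bounds the time of line~2. Finally, the
unlisted digits of any $V(u)$ are uniform, so its prefix has expected length $O(1)$.
Reading it, in line~3 or in a query, takes expected time $O(w)$.
\end{proof}

\section{Proof of the lower bound}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write the encoding as $(\mathcal H,y)$, where $\mathcal H$ denotes the hash functions, and
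let $P_S$ be its distribution on input $S$. Let $\rho_u$ be $e^\epsilon$ if $u$ decodes
to $1$, and $e^{-\epsilon}$ otherwise. Take $|S|\le1$ and $u\notin S$. The signed measure
$P_{S\cup\{u\}}-e^\epsilon P_S$ is at most $\delta$ on every event. On the event that $u$
decodes to $1$, it has total mass at least $1-\alpha-e^\epsilon\alpha=0$, so its $L^1$
norm there is at most $2\delta$. The same holds for $P_S-e^\epsilon P_{S\cup\{u\}}$ on
the complementary event. Thus $\|P_{S\cup\{u\}}-\rho_uP_S\|_1\le4\delta$.

It follows that $\rho_uP_\emptyset$ and $\rho_u\rho_vP_\emptyset$ are within $O(\delta)$
of $P_{\{u\}}$ and $P_{\{u,v\}}$ for $u\ne v$. The distribution of $\mathcal H$ is the same
for every input. So, with expectations taken under $P_\emptyset$, both
$\E[\rho_u\mid\mathcal H]$ and $\E[\rho_u\rho_v\mid\mathcal H]$ are within $O(\delta)$ of $1$
in $L^1$. Define the $n\times n$ matrix
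\[
\Gamma_{uv}=\E\big[(\rho_u-1)(\rho_v-1)\one_{|y|\le s}\mid\mathcal H\big].
\]
Its entries are bounded, $\E|\Gamma_{uv}|=O(\delta)$ for $u\ne v$, and
$\E[\Gamma_{uu}]\ge(1-e^{-\epsilon})^2/2$. It is symmetric and has rank less than
$2^{s+1}$, since each string $y$ contributes a term of rank one. The Cauchy--Schwarz
inequality for its eigenvalues gives
$(\operatorname{tr}\Gamma)^2\le2^{s+1}\sum_{u,v}\Gamma_{uv}^2$. Taking expectations yields
$n^2=O(2^s(n+\delta n^2))$, that is, $2^s=\Omega(\min\{n,1/\delta\})$.
\end{proof}

\end{document}
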